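\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\calC{{\cal C}}
\def\calF{{\cal F}}
\def\calX{{\cal X}}
\def\calY{{\cal Y}}
\def\calZ{{\cal Z}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Asymptotically exact union bounds and comparisons for Lipschitz functionals of Gaussian random processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Consider a finite dimensional centered Gaussian process with variances at most one and expected supremum norm at most $\sqrt N$, where $N$ is large. We show that $O(N)$ linear observations account for the large deviations of its Lipschitz functionals at speed $N$, with no loss in the leading constant. For fixed $\eps$ and $C$, every event is covered, outside a set of probability $e^{-CN}$, by events that depend on $O(N)$ linear functionals each. The probabilities of these events sum to at most $e^{\eps N}$ times the probability of the $\eps\sqrt N$ neighborhood of the original event. We also prove a two-sided comparison principle: a process with relative entropy $O(N)$ whose $O(N)$ dimensional marginals are dominated by the Gaussian ones, up to a factor $e^{o(N)}$, can be coupled with the Gaussian process within $o(\sqrt N)$. No convexity or symmetry is assumed. For bilinear processes the observations can be taken to be a bounded number of matrix-vector products. The results then apply to Slepian's max, Gordon's minmax, and Stojnic's generic and lifted functionals over arbitrary sets of unit vectors. The covers are not explicit.

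\vspace*{0.25in} \noindent {\bf Index Terms: Random processes; comparison principles; first moment method; planting; lifting}.

\section{Introduction}
\label{sec:intro}

A comparison principle controls a random process through a simpler one. The classical examples are due to Slepian \cite{Slep} and Gordon \cite{Gor}. In \cite{Sto16}, Stojnic derived the bilinear forms of both from one interpolation. He bounded a two-level partition function of the process $y^TGx$, where $G$ is an $m\times n$ Gaussian matrix, by that of a process driven by two Gaussian vectors. He then tightened the bound by lifting, that is, by replacing the logarithm with a power. In this way $m+n$ Gaussian variables control a function of $mn$ of them.

Such bounds hold for arbitrary index sets, but they are one-sided and are tied to the form of the functional. Gordon's bound is asymptotically exact under convexity \cite{Sto13,TOH}. Without convexity, exact answers are available for spin systems with a product or spherical structure (see \cite{TalParisi,BCHIM,CCM} and references therein), and a general exact theory was proposed in \cite{Sto23} under additional stationarity assumptions. Behind this line of work is a basic question: do $O(m+n)$ Gaussian variables always suffice, for all sets and all functionals, with nothing lost in the leading order?

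The question makes sense for any Gaussian process. Let the variances be at most one and let $\sqrt N$ bound the expected supremum norm. For a bilinear process one can take $N=(\sqrt m+\sqrt n)^2$. Talagrand's majorizing measure theorem \cite{Tal87,Tal10} gives an answer for the supremum, up to a universal constant $L$. The event that the supremum exceeds $L\sqrt N$ is covered by half-spaces whose probabilities sum to at most $1/2$.

We remove the loss of a constant and treat all events, at the price of $O(N)$ dimensional witnesses and a small exceptional set. For every $\eps$ and $C$ there is an $r$ such that, for large $N$, any event $A$ is covered up to probability $e^{-CN}$ by events $B_i$ that depend on at most $rN$ linear functionals each and satisfy
\[
\sum_i {\mathbb P}(B_i)\leq e^{\eps N}\,{\mathbb P}(A_\eps).
\]
Here $A_\eps$ is the $\eps\sqrt N$ neighborhood of $A$ in the supremum norm (Theorem \ref{thm:union}). In this sense the first moment method is always exact. For a bilinear process each $B_i$ depends on only $2r$ matrix-vector products.

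The same argument gives a comparison principle for all Lipschitz functionals of a process with relative entropy $O(N)$ (Theorem \ref{thm:comp}). It also gives an approximate form of Bolthausen's conditioning technique \cite{Bolt} for any random choice among $e^{O(N)}$ possibilities, such as the discretized optimizer of a nonconvex problem (Theorem \ref{thm:cond}).

The closest earlier results are those on nonlinear large deviations by Chatterjee and Dembo \cite{CD}, Eldan \cite{Eld} and Austin \cite{Aus}. They approximate a Gibbs measure by a mixture of product measures, or of translated Gaussians, when the complexity of the gradients is negligible compared with the speed. Here the two are of the same order, as they are in spin glasses, and translates no longer suffice. Our union bound is also an analogue of the expectation threshold theorems for monotone events \cite{FKNP,PP}, although the proof is different.

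The presentation has two parts. In the first, we show that a regular tilt of the Gaussian measure is close to a mixture of conditioned Gaussians. We do so by simulating its Langevin dynamics with few observations. In the second, we lift this statement about typical points to one about all points outside a very small set, and derive the consequences.

\section{A planted form of a tilted process}
\label{sec:planted}

Let $G$ be a standard normal vector in $\mR^d$ with law $\gamma$, and let $|\cdot|$ denote the Euclidean norm of a vector, matrix or tensor. We are given a seminorm $\|\cdot\|$ and a number $N\geq1$ with
\begin{equation}\label{eq:norm}
\|x\|\leq |x|,\qquad \mE\|G\|\leq\sqrt N .
\end{equation}
For a process $\langle a,G\rangle$ indexed by a subset of the unit ball, one takes $\|x\|=\sup_a|\langle a,x\rangle|$. We study functions $F$ that satisfy
\begin{equation}\label{eq:lip}
|F(x)-F(x')|\leq C\sqrt N\,\|x-x'\| .
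\end{equation}
\emph{No constant in this paper depends on $d$, $N$, the seminorm or $F$.} We work in two settings at once, and every result holds in both unless stated otherwise.
\begin{itemize}
\item In the \emph{general setting}, an \emph{$r$-subspace} is any subspace of dimension at most $rN$.
\item In the \emph{bilinear setting}, $\mR^d=\mR^m\otimes\mR^n$ is the space of $m\times n$ matrices, $\|\cdot\|$ is the operator norm, and $N\geq(\sqrt m+\sqrt n)^2$. An \emph{$r$-subspace} is a space $V=\mR^m\otimes U+U'\otimes\mR^n$ with $\dim U,\dim U'\leq r$.
\end{itemize}
We write $\pi_V$ and $\pi_V^\perp$ for the projections on $V$ and $V^\perp$. In the bilinear setting $V^\perp=U'^\perp\otimes U^\perp$, and knowing $\pi_VG$ means knowing $Gu$ and $G^Tu'$ for $u\in U$ and $u'\in U'$. In both settings an $r$-subspace has dimension at most $rN$, and the sum of an $r$-subspace and an $r'$-subspace is an $(r+r')$-subspace.

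Let $\gamma_{V,y}$ be the law of $G$ conditioned on $\pi_VG=y$. A \emph{planted law of order $r$} is a mixture of such laws over $r$-subspaces $V$ and points $y\in V$ with $|y|^2\leq rN$. Let $P_tf(x)=\mE f(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$ be the Ornstein--Uhlenbeck semigroup, which also acts on measures. All densities are taken relative to the standard Gaussian measure. The density of $P_t\gamma_{V,y}$ is
\begin{equation}\label{eq:mehler}
z_{V,y,t}(x)=(1-e^{-2t})^{-\dim V/2}\exp\left(\frac{|y|^2}{2}-\frac{|e^{-t}\pi_Vx-y|^2}{2(1-e^{-2t})}\right).
\end{equation}
A \emph{planted density of order $r$ and time $t>0$} is the density of $P_t\nu$ for a planted law $\nu$ of order $r$. Each of its components (\ref{eq:mehler}) depends only on $\pi_Vx$. The constant $1$ is a planted density.

We write $D(\mu\|\mu')$ for relative entropy, $D(\mu)=D(\mu\|\gamma)$, and $W_2$ for the Euclidean Wasserstein distance. The expectation of a function on $\mR^d$ is taken under $\gamma$ unless another measure is indicated. We will often use the entropy inequality $\mE_\mu f\leq D(\mu)+\log\mE e^f$ and, for $f$ that is $1$-Lipschitz for $|\cdot|$, the bounds
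\begin{equation}\label{eq:conc}
\log\mE e^{af}\leq a\mE f+a^2/2,\qquad \mE_\mu f\leq\mE f+\sqrt{2D(\mu)} .
\end{equation}

Finally, let $\|\cdot\|_{S_p}$ denote the Schatten norms. Let $\calC_L$ be the class of smooth functions $\Phi$ such that, at every point,
\[
|\nabla\Phi|\leq L\sqrt N,\qquad \|\nabla^2\Phi\|_{S_1}\leq LN,
\]
and, in the bilinear setting, also $\|\nabla\Phi\|_{S_1}\leq L\sqrt N$.

\begin{lemma}\label{lem:class}
(a) If $\phi_a\in\calC_L$ for all $a$ and $\varpi$ is a probability measure, then $\log\int e^{\phi_a}\varpi(da)$, when finite, belongs to $\calC_{L+L^2}$. In particular $\log P_te^\Phi\in\calC_{L+L^2}$ for $\Phi\in\calC_L$.

(b) Let $p$ be a planted density of order $r$ and time $t$. Then $\log(1+p)\in\calC_L$ with $L=L(r,t)$, and $\nabla^2\log(1+p)\succeq-I/(2t)$.

(c) For all $C,\eps>0$ there are $K,L$ such that every $F$ satisfying (\ref{eq:lip}) is uniformly within $\eps N$ of a function $\tilde F\in\calC_L$ that satisfies (\ref{eq:lip}) and $\nabla^2\tilde F\preceq KI$.
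\end{lemma}
\begin{proof}
(a) Under the weights proportional to $e^{\phi_a}\varpi(da)$, the gradient is the mean of $\nabla\phi_a$. The Hessian is the mean of $\nabla^2\phi_a$ plus the covariance of $\nabla\phi_a$, and this covariance has trace at most $L^2N$.

(b) By the formula just described, it is enough to treat $p=z_{V,y,t}$. Put $\ell=\log p$ and $w=p/(1+p)$. The gradient is $w\nabla\ell$ and the Hessian is $w\nabla^2\ell+w(1-w)\nabla\ell\nabla\ell^T$, where $\nabla^2\ell=-\pi_V/(e^{2t}-1)$. We have $|\nabla\ell|^2=2(\max\ell-\ell)/(e^{2t}-1)$, $\max\ell=O(N)$ and $w\leq\min(1,e^\ell)$. Hence $w|\nabla\ell|^2=O(N)$, with constants depending on $r$ and $t$. In the bilinear setting $\nabla\ell\in V$ has rank at most $2r$.

(c) Put $F_1(x)=\inf_u\{F(x+u)+K|u|^2/2\}$ and $\tilde F(x)=\mE F_1(x+\tau G)$. Both satisfy (\ref{eq:lip}), $F_1-K|x|^2/2$ is concave, and $|F-\tilde F|\leq C^2N/(2K)+C\tau N$. For a symmetric orthogonal matrix $O$,
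\[
\mathrm{tr}(O\nabla^2\tilde F(x))=\tau^{-1}\mE\langle\nabla F_1(x+\tau G),OG\rangle\leq CN/\tau ,
\]
which bounds $\|\nabla^2\tilde F\|_{S_1}$. The bounds on the gradient follow from (\ref{eq:lip}).
\end{proof}

\subsection{Computing a gradient from few observations}
\label{sec:query}

Fix $L$, $\eps$ and $\tau\in(0,1]$. In this subsection $c$ and $\Gamma$ are positive constants that depend only on these three numbers and may change from line to line. Let $\Phi\in\calC_L$ satisfy $\|\nabla^2\Phi\|_{S_\infty}\leq L$. Let $V$ be an $r_0$-subspace for some $r_0$, let $x\in\mR^d$ and let $\sigma\in[0,1]$. For independent standard normal vectors $g\in V^\perp$ and $W\in\mR^d$, set
\begin{equation}\label{eq:theta}
\Theta(g)=\mE_W\nabla\Phi(x+\sigma g+\tau W).
\end{equation}
We show that few adaptive linear observations of $g$ nearly determine $\Theta(g)$. The scheme is that of the junta theorems \cite{Fri,DFKO}: a large variance forces a large influence somewhere.

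Let $T^{(k)}=\mE\nabla^k\Theta(g)$. This tensor has a slot $0$ in $\mR^d$ and slots $1,\dots,k$ in $V^\perp$, in which it is symmetric. The Hermite expansion gives
\begin{equation}\label{eq:hermite}
\mE|\Theta-\mE\Theta|^2=\sum_{k\geq1}\frac{|T^{(k)}|^2}{k!},\qquad
\mE|\nabla\Theta|^2=\sum_{k\geq1}\frac{|T^{(k)}|^2}{(k-1)!}\leq\frac{L^2N}{\tau^2}.
\end{equation}
The last bound follows from integration by parts in $W$ and Bessel's inequality.

Assume that $\mE|\Theta-\mE\Theta|^2\geq\eps N$. By (\ref{eq:hermite}) there is a $k\leq\Gamma$ such that $T=T^{(k)}$ satisfies $cN\leq|T|^2\leq\Gamma N$. We will find a $1$-subspace $E$ such that, with $E'=(V+E)\cap V^\perp$,
\begin{equation}\label{eq:influence}
\mE|\nabla\Theta\,\pi_{E'}|^2\geq cN .
\end{equation}
By the Hermite expansion of $\nabla\Theta\,\pi_{E'}$, it is enough that projecting slot $1$ of $T$ on $E'$ leaves squared norm at least $cN$.

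\subsubsection{Two tensor inequalities}

In the general setting each slot is a single index. In the bilinear setting each of the slots $1,\dots,k$ consists of a row index and a column index, while slot $0$ remains a single index. For a tensor $S$ and a set $B$ of its indices, $S_B$ is the matrix whose rows are indexed by $B$ and whose columns are indexed by the remaining indices. Its Schatten norms do not change when $B$ is complemented. Let $H_j(g)$ be the $j$-th Hermite tensor, so that $\mE\nabla^jf(g)=\mE f(g)H_j(g)$.

Suppose that $S$ has two distinguished indices $e,e'$, a slot $0$, and $j$ further slots in $V^\perp$. Contracting these $j+1$ slots with $W\otimes H_j(g)$ gives a random matrix $M_S$ with indices $e,e'$. Then
\begin{equation}\label{eq:wick}
\mE\|M_S\|_{S_4}^4\leq(4j+4)!\,\max_B\|S_B\|_{S_4}^4,
\end{equation}
where $B$ consists of $e$ and some of the contracted slots. This is the simplest case of the iterated noncommutative Khintchine inequality \cite{HP}.

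To prove it, expand $\mE\,\mathrm{tr}(M_SM_S^TM_SM_S^T)$ by Wick's formula. The terms are indexed by pairings of the slots of four copies of $S$, with no pair inside a copy. In a given term, contract the first two copies along $e'$ and along the slots that join them. The result is a product $S_{B_1}S_{B_2}^T$, up to an ordering of columns, so its Euclidean norm is at most $\|S_{B_1}\|_{S_4}\|S_{B_2}\|_{S_4}$. Do the same with the last two copies and apply Cauchy--Schwarz.

For the second inequality, suppose that $\|T_J\|_{S_\infty}\leq\Gamma$ for every nonempty proper set $J$ of indices. Given a set $A$, define a tensor $S$ by $S_A=T_AT_A^TT_A$. If $A\setminus B$ and $B\setminus A$ are nonempty, then
\begin{equation}\label{eq:three}
\langle T,S\rangle=\|T_A\|_{S_4}^4,\qquad \|S_B\|_{S_4}\leq\Gamma^2\|T_{A\setminus B}\|_{S_4}.
\end{equation}
The identity is immediate. For the inequality, replace the first factor by a variable tensor $T'$. Let $x,y,z,o$ be multi-indices for $A\setminus B$, $A\cap B$, $B\setminus A$ and $(A\cup B)^c$, and let $a,a'$ be multi-indices for $A$ and $A^c$. Then
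\[
S[x,y,z,o]=\sum_{a,a'}T'[x,y,a']\,T[a,a']\,T[a,z,o].
\]
The linear map $T'_{A\setminus B}\mapsto S_B$ has norm at most $\Gamma^2$ from $S_2$ to $S_2$. It also has norm at most $\Gamma^2$ from $S_\infty$ to $S_\infty$. Indeed, $S_B$ is the composition of three operators, each tensored with an identity, which act as $x\to(y,a')$, $a'\to a$ and $(a,o)\to z$. Their norms are those of $T'_{A\setminus B}$, $T_A$ and $T_{B\setminus A}$. Both bounds hold for complex $T'$, so interpolation between Schatten classes gives (\ref{eq:three}).

\subsubsection{Finding $E$ in the general setting}

We first bound the operator norms of the matrices $T_J$. By symmetry, assume that $0\in J$ and $1\notin J$. Write $g=(g'+g'')/\sqrt2$ with $g',g''$ independent and standard. Integration by parts gives
\[
T=\sigma2^{(k-1)/2}\,\mE\left[\nabla^2\Phi\otimes H_{j'}(g')\otimes H_{j''}(g'')\right].
\]
Here the Hessian occupies slots $0$ and $1$, $H_{j'}$ occupies the rest of $J$, and $H_{j''}$ the rest of $J^c$. Derivatives of $\Phi$ are evaluated as in (\ref{eq:theta}) and restricted to $V^\perp$ in slots $1,\dots,k$. Pairing this formula with a product of unit tensors on $J$ and $J^c$ gives $\|T_J\|_{S_\infty}\leq2^{(k-1)/2}L\sqrt{j'!\,j''!}\leq\Gamma$.

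Set $q(A)=\|T_A\|_{S_4}^4/N$. We claim that $q(\{1\})\geq c$. Note that $\|\nabla^2\Phi\|_{S_{4/3}}\leq LN^{3/4}$. If $k=1$, then $T$ is $\sigma$ times an averaged Hessian, and the claim follows from H\"older's inequality.

If $k\geq2$, then for any two slots $e,e'\geq1$ we have
\[
T=\frac{\sigma^2}{\tau}\,\mE\left[W\otimes\nabla^2\Phi\otimes H_{k-2}(g)\right],
\]
with the Hessian in slots $e,e'$. H\"older's inequality and (\ref{eq:wick}) give, for every tensor $S$,
\begin{equation}\label{eq:split}
\langle T,S\rangle\leq\Gamma N^{3/4}\max_{B\text{ separates }e,e'}\|S_B\|_{S_4}.
\end{equation}
Taking $S=T$ yields a nonempty set $A$ with $0\notin A$ and $q(A)\geq c$.

If $A$ has two distinct elements $e,e'$, apply (\ref{eq:split}) to the tensor $S$ from (\ref{eq:three}). Complement the maximizing $B$ if necessary, so that $0\in B$. Then $A\setminus B$ is a nonempty proper subset of $A$, the set $B\setminus A$ is nonempty, and
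\begin{equation}\label{eq:descent}
q(A)\leq\Gamma\,q(A\setminus B)^{1/4}.
\end{equation}
After fewer than $k$ such steps we reach a single slot. By symmetry, the claim follows.

Let $\Sigma$ be the sum of the $\lfloor N\rfloor$ largest squared singular values of $T_{\{1\}}$. Then
\[
cN\leq\|T_{\{1\}}\|_{S_4}^4\leq\Gamma^2\Sigma+|T|^2\Sigma/\lfloor N\rfloor ,
\]
so $\Sigma\geq cN$. The span $E$ of the corresponding left singular vectors satisfies (\ref{eq:influence}).

\subsubsection{Finding $E$ in the bilinear setting}

Divide $T$ by $\sqrt N$. Then $c\leq|T|\leq\Gamma$, so every $T_J$ has bounded operator norm. Set $q(A)=\|T_A\|_{S_4}^4$. We now use
\[
T=\frac{\sigma}{\tau\sqrt N}\,\mE\left[W\otimes\nabla\Phi\otimes H_{k-1}(g)\right],
\]
where the gradient may occupy any slot $i\geq1$. Since $\|\nabla\Phi\|_{S_1}\leq L\sqrt N$, inequality (\ref{eq:wick}) gives $\langle T,S\rangle\leq\Gamma\max_B\|S_B\|_{S_4}$. The maximum is over sets $B$ that split slot $i$ and no other slot.

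Taking $S=T$ yields a set $A$ with $0\notin A$ and $q(A)\geq c$ that splits exactly one slot. If $A$ contains a whole slot, call it $i$ and use the tensor $S$ from (\ref{eq:three}). Complement $B$ if necessary, so that it contains the slot split by $A$. Then (\ref{eq:three}) applies and gives (\ref{eq:descent}). The smaller set $A\setminus B$ again splits exactly one slot, namely $i$.

We end with a single index, say the column index of slot $1$. Since $|T|\leq\Gamma$, we have $\|T_A\|_{S_\infty}\geq c$. If $v\in U^\perp$ is the leading left singular vector of $T_A$, then $E=\mR^m\otimes v$ satisfies (\ref{eq:influence}). A row index is treated in the same way.

\subsubsection{Making the observations}

\begin{lemma}\label{lem:query}
In the above setup there is an $r=r(L,\eps,\tau)$ with the following property. One can enlarge $V$ in at most $r$ steps, each of which adds a $1$-subspace chosen from the previous observations and reveals the new components of $g$, so that the resulting $\sigma$-field $\calF$ satisfies
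\[
\mE|\Theta-\mE[\Theta\,|\,\calF]|^2\leq2\eps N .
\]
Conditionally on $\calF$, the component of $g$ orthogonal to the final subspace is standard normal.
\end{lemma}
\begin{proof}
After each step the unobserved component is conditionally standard normal, so $\Theta$ again has the form (\ref{eq:theta}). While its conditional variance is at least $\eps N$, add a subspace that satisfies (\ref{eq:influence}). After halving $c$, it can be chosen measurably from a countable dense family.

Each step lowers the conditional expectation of $|\nabla\Theta\,\pi_V^\perp|^2$ by $cN$ on average. By (\ref{eq:hermite}), the expected number of steps is at most $\Gamma$. Stop after $r$ steps in any case. Since $|\Theta|\leq L\sqrt N$, the mean squared error is at most $\eps N+\Gamma L^2N/r$.
\end{proof}

\subsection{Simulating the Langevin dynamics}
\label{sec:langevin}

Fix $C$, $K$ and $\eps$. Let $\mu$ be a probability measure whose log-density lies in $\calC_{L'}$ for some $L'$. The value of $L'$ enters no estimate and only guarantees regularity. Assume that, for some $\Phi$,
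\begin{equation}\label{eq:hyp}
\Phi\in\calC_L,\quad \nabla^2\Phi\preceq KI,\quad \mE e^\Phi=1,\quad D(\mu)\leq CN,\quad D(\mu\|e^\Phi\gamma)\leq\delta N .
\end{equation}
We will choose a smoothing time $\eta_0$, a horizon $\bar u$ and then $\delta$, all as functions of $C,K,\eps$ only. That $\delta$ does not depend on $L$ is essential in Section \ref{sec:lift}.

\subsubsection{Smoothing}

Choose $\eta_0$ so that $\sqrt{2\eta_0C}\leq\eps/4$ and $K(1-e^{-4\eta_0})\leq1/2$. Let $\mu_\eta=P_\eta\mu$, let $b$ be the gradient of its log-density, and put $\Phi_\eta=\log P_\eta e^\Phi$ and $\Psi=\nabla\Phi_\eta$.

By de Bruijn's identity, the derivatives of $D(\mu_\eta)$ and $D(\mu_\eta\|e^{\Phi_\eta}\gamma)$ are $-\mE_{\mu_\eta}|b|^2$ and $-\mE_{\mu_\eta}|b-\Psi|^2$. Also, the $W_2$ speed of $\mu_\eta$ is at most $(\mE_{\mu_\eta}|b|^2)^{1/2}$ \cite{OV}. We can therefore fix $\eta\in[\eta_0,2\eta_0]$ with
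\begin{equation}\label{eq:fisher}
\mE_{\mu_\eta}|b|^2\leq\frac{3CN}{\eta_0},\qquad \mE_{\mu_\eta}|b-\Psi|^2\leq\frac{3\delta N}{\eta_0},\qquad W_2(\mu,\mu_\eta)\leq\frac{\eps\sqrt N}{4}.
\end{equation}

With $v=1-e^{-2\eta}$, we have $\nabla^2\Phi_\eta(x)=e^{-2\eta}(\Sigma_x/v^2-I/v)$. Here $\Sigma_x$ is the covariance of the measure proportional to $\exp(\Phi(y)-|y-e^{-\eta}x|^2/(2v))\,dy$. The Brascamp--Lieb inequality \cite{BL} gives $\Sigma_x\preceq2vI$. Together with Lemma \ref{lem:class}, this shows that
\begin{equation}\label{eq:K1}
\|\nabla^2\Phi_\eta\|_{S_\infty}\leq K_1:=(1-e^{-2\eta_0})^{-1},\qquad \Phi_\eta\in\calC_{L_1},\quad L_1:=L+L^2 .
\end{equation}

\subsubsection{Forgetting the starting point}

Let $X_u$, $0\leq u\leq\bar u$, be the stationary reversible diffusion
\[
dX_u=(b(X_u)-X_u)\,du+\sqrt2\,dB_u,\qquad X_0\sim\mu_\eta .
\]
Put $Y=X_{\bar u}-e^{-\bar u}X_0$. Let $G'$ be an independent standard normal vector and set $X^*=e^{-\bar u}G'+Y$. The vectors $X^*$ and $X_{\bar u}$ may be very far apart when $d$ is large. We show that their laws are nevertheless close.

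Compare $X$ with the stationary Ornstein--Uhlenbeck process. By Girsanov's theorem and (\ref{eq:fisher}), the triple $(X_0,G',Y/\sqrt{1-e^{-2\bar u}})$ has relative entropy at most
\[
H:=CN\left(1+\frac{3\bar u}{4\eta_0}\right)
\]
with respect to $\gamma^{\otimes3}$. For $0\leq\alpha\leq\pi/2$, interpolate by
\[
Q_\alpha=e^{-\bar u}(X_0\cos\alpha+G'\sin\alpha)+Y,\qquad Q'_\alpha=-X_0\sin\alpha+G'\cos\alpha .
\]
Under $\gamma^{\otimes3}$ these two vectors would be independent and standard. The chain rule for entropy and (\ref{eq:conc}) therefore give $\mE|\mE[Q'_\alpha|Q_\alpha]|^2\leq2H$.

The laws of $Q_\alpha$ solve the continuity equation with velocity $e^{-\bar u}\mE[Q'_\alpha|Q_\alpha]$. The $L^2$ norm of such a velocity bounds the $W_2$ speed \cite[Theorem 8.3.1]{AGS}. Since $Q_0=X_{\bar u}$ and $Q_{\pi/2}=X^*$, we can fix $\bar u$ so large that
\begin{equation}\label{eq:forget}
W_2(\mu_\eta,\mathrm{Law}(X^*))\leq\frac\pi2e^{-\bar u}\sqrt{2H}\leq\frac{\eps\sqrt N}{4}.
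\end{equation}

\subsubsection{Following the drift}

Let $h=\bar u/M\leq1$ for an integer $M$, and put $\tau^2=1-e^{-2h}$ and $\bar\Psi=P_h\Psi$. There are independent standard normal vectors $W_i$, independent of $X_0$, such that
\[
X_{(i+1)h}=e^{-h}X_{ih}+\tau W_i+\int_0^he^{u-h}b(X_{ih+u})\,du .
\]
Reversibility and the spectral theorem give
\[
\mE|\Psi(X_u)-\Psi(X_0)|^2\leq2u\,\mE_{\mu_\eta}|\nabla\Psi|^2\leq2uK_1L_1N .
\]
By Jensen's inequality and (\ref{eq:K1}), we also have
\[
\|\bar\Psi(X_0)-\Psi(X_0)\|_{L^2}\leq K_1h\|b(X_0)\|_{L^2}+\|\Psi(X_h)-\Psi(X_0)\|_{L^2}.
\]
So for $0\leq u\leq h$, with a constant $\Gamma_L$ that does not depend on $h$,
\begin{equation}\label{eq:drift}
\|b(X_{ih+u})-\bar\Psi(X_{ih})\|_{L^2}\leq\left(\sqrt{3\delta/\eta_0}+\Gamma_L\sqrt h\right)\sqrt N .
\end{equation}

We approximate $X_{ih}$ by $\hat X_i=e^{-ih}X_0+\xi_i+S_i$, where $\xi_0=S_0=0$ and
\[
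\xi_{i+1}=e^{-h}\xi_i+\tau W_i,\qquad S_{i+1}=e^{-h}S_i+(1-e^{-h})\hat\Psi_i .
\]
The vector $\hat\Psi_i$ is produced by an observer who knows $X_0$ and keeps a subspace $V$, initially $\{0\}$. At step $i$ the observer knows $S_i$ and $\pi_V\xi_i$. Given the observations so far, $\pi_V^\perp\xi_i$ is centered normal with covariance $(1-e^{-2ih})\pi_V^\perp$.

Thus $\bar\Psi(\hat X_i)$ has the form (\ref{eq:theta}), with $\Phi_\eta$ in place of $\Phi$. The observer enlarges $V$ by Lemma \ref{lem:query} and takes $\hat\Psi_i$ to be the conditional mean of $\bar\Psi(\hat X_i)$, with $L^2$ error at most $\sqrt{hN}$. The observer then reveals $\pi_VW_i$, which restores the above description at step $i+1$.

By (\ref{eq:K1}) and (\ref{eq:drift}), the errors $\Delta_i=\|X_{ih}-\hat X_i\|_{L^2}$ satisfy
\[
\Delta_{i+1}\leq(1+K_1h)\Delta_i+h\left(\sqrt{3\delta/\eta_0}+(\Gamma_L+1)\sqrt h\right)\sqrt N .
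\]
Choose first $\delta$, independently of $L$, and then $h$, so that
\begin{equation}\label{eq:gronwall}
\Delta_M\leq\bar ue^{K_1\bar u}\left(\sqrt{3\delta/\eta_0}+(\Gamma_L+1)\sqrt h\right)\sqrt N\leq\frac{\eps\sqrt N}{4}.
\end{equation}

\subsubsection{Assembling the planted law}

The vector $\xi=e^{-\bar u}G'+\xi_M$ is standard normal, and $\|X^*-\xi-S_M\|_{L^2}=\Delta_M$. The shift $S_M$ is an average of $0$ and of gradients of $\Phi_\eta$, so it obeys the gradient bounds of $\calC_{L_1}$.

In the general setting put $S=S_M$. In the bilinear setting let $S$ be the best rank $j$ approximation of $S_M$. Its error is at most $L_1\sqrt{N/j}$, which is at most $\eps\sqrt N/8$ for a suitable constant $j$. Enlarge $V$ once more so that it contains $S$, and reveal $\pi_V\xi$. Now $V$ is an $r'$-subspace for a constant $r'$, and the conditional law of $\xi+S$ is $\gamma_{V,y}$ with $y=\pi_V\xi+S$.

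It remains to bound $y$. Conditioning on the observations gives
\[
2^{d/2}=\mE e^{|\xi|^2/4}=\mE\left[e^{|\pi_V\xi|^2/4}\,2^{(d-\dim V)/2}\right],
\]
so $\mE e^{|\pi_V\xi|^2/4}\leq2^{r'N/2}$. For a large constant $r\geq r'$, replacing $y$ by $0$ when $|y|^2>rN$ therefore costs at most $\eps\sqrt N/8$ in $L^2$. Adding the errors in (\ref{eq:fisher}), (\ref{eq:forget}) and (\ref{eq:gronwall}), we arrive at the following theorem.

\begin{theorem}\label{thm:planted}
Assume (\ref{eq:norm}). For all $C,K,\eps>0$ there is a $\delta>0$, and then for every $L$ there is an $r$, such that the following holds. If $\mu$ has a log-density in some class $\calC_{L'}$ and satisfies (\ref{eq:hyp}), then there is a planted law $\nu$ of order $r$ with
\[
W_2(\mu,\nu)\leq\eps\sqrt N .
\]
\end{theorem}
\begin{proof}
Take for $\nu$ the mixture of the laws $\gamma_{V,y}$ constructed above.
\end{proof}

We pass from distances to densities by smoothing. Let $p$ be the density of $P_t\nu$ and let $w=W_2(\mu,\nu)$. The entropy inequality for two Gaussian kernels gives the log-Harnack inequality $P_t\log p(x')\leq\log P_tp(x)+|x-x'|^2/(4t)$ (see \cite{BGL}). Integrating it against an optimal coupling, we get
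\begin{equation}\label{eq:harnack}
D(P_t\nu)\leq\mE_\mu\log P_tp+\frac{w^2}{4t}.
\end{equation}
If $F$ satisfies (\ref{eq:lip}), then $|P_tF(x)-F(x)|\leq C\sqrt N(t\|x\|+\sqrt{2tN})$. Hence, by (\ref{eq:conc}),
\begin{equation}\label{eq:value}
\mE_{P_t\nu}F\geq\mE_\mu F-C\sqrt N\left(w+\sqrt{2tN}+t\sqrt N+t\sqrt{2D(\mu)}\right).
\end{equation}

\begin{corollary}\label{cor:var}
Assume (\ref{eq:norm}). For all $C,\eps>0$ there is an $r$ such that every $F$ satisfying (\ref{eq:lip}) obeys
\[
0\leq\log\mE e^F-\sup_p\left\{\mE[pF]-\mE[p\log p]\right\}\leq\eps N,
\]
where $p$ ranges over the planted densities of order $r$.
\end{corollary}
\begin{proof}
The lower bound is the entropy inequality. For the upper bound we may replace $F$ by the function from Lemma \ref{lem:class}(c). Let $\Phi=F-\log\mE e^F$ and $\mu=e^\Phi\gamma$. By (\ref{eq:conc}), $D(\mu)\leq\mE_\mu F-\mE F\leq C\sqrt{2ND(\mu)}$, so $D(\mu)\leq2C^2N$ and Theorem \ref{thm:planted} applies. Use (\ref{eq:harnack}), (\ref{eq:value}) and $\mE_\mu\log P_tp\leq D(\mu)$, choosing first $t$ and then $w/\sqrt N$ small.
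\end{proof}

\section{A lifting to all moments}
\label{sec:lift}

Theorem \ref{thm:planted} describes the typical points of a tilted measure. A union bound has to cover the atypical ones as well. To reach them we raise the ratio between $e^F$ and a planted density to a large power $\Lambda\geq1$. We then stabilize the order by a pigeonhole argument of the kind used for the strong regularity lemma \cite{AFKS}.

Fix $C$, $\Lambda$ and $\eps$, and let $F$ satisfy (\ref{eq:lip}). By Lemma \ref{lem:class}(c) we may assume, at the cost of a uniform error $\eps N/4$, that $F\in\calC_{L_0}$ and $\nabla^2F\preceq K_0I$. Normalize $F$ so that $\mE e^F=1$.

For a time $t$ to be chosen, let $\calZ_r$ consist of the functions $(1+p)/2$, where $p$ is a planted density of order $r$ and time $2t$. These functions are planted densities too. The set $\calZ_r$ is convex and increases with $r$. Put
\[
\psi_r=\min_{Z\in\calZ_r}\log\mE\left(e^F/Z\right)^\Lambda .
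\]
The mixing measures live on a compact set, so a minimizer $Z_r$ exists. Set
\[
\Phi_r=\Lambda(F-\log Z_r)-\psi_r,\qquad \mu_r=e^{\Phi_r}\gamma .
\]
Differentiating along the segment from $Z_r$ to $Z\in\calZ_r$ gives $\mE_{\mu_r}[Z/Z_r]\leq1$. By Jensen's inequality,
\begin{equation}\label{eq:kkt}
\mE_{\mu_r}\log Z\leq\mE_{\mu_r}\log Z_r\qquad\text{for all }Z\in\calZ_r .
\end{equation}

\subsection{Bounding $\psi_r$}

We begin with estimates that are uniform in $r$. Jensen's inequality, the choice $Z=1$ and (\ref{eq:conc}) give
\begin{equation}\label{eq:range}
-\Lambda C^2N/2\leq\Lambda\mE F\leq\psi_r\leq\Lambda^2C^2N/2 .
\end{equation}
Since $Z_r\geq1/2$ and $\mE F\leq0$,
\[
D(\mu_r)=\mE_{\mu_r}\Phi_r\leq\Lambda C\sqrt{2ND(\mu_r)}+\Lambda\log2+\Lambda C^2N/2 .
\]
Hence $D(\mu_r)\leq C_1N$, where $C_1$ depends only on $C$ and $\Lambda$. Choose $t$ and then $\eps_1$ so small that
\begin{equation}\label{eq:choice}
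\frac{\eps_1^2}{4t}+C\left(\eps_1+\sqrt{2t}+t+t\sqrt{2C_1}\right)\leq\frac\eps4 .
\end{equation}
By Lemma \ref{lem:class}(b), $\Phi_r\in\calC_{L(r)}$ for some $L(r)$, and
\[
\nabla^2\Phi_r\preceq KI,\qquad K=\Lambda\left(K_0+\frac1{4t}\right).
\]
The constant $K$ does not depend on $r$, because $\log Z_r$ enters $\Phi_r$ with a minus sign.

Let $\delta$ be given by Theorem \ref{thm:planted} for $C_1,K,\eps_1$. Put $r_0=1$, and let $r_{j+1}\geq r_j$ be an order that the theorem provides for $L(r_j)$. The sequence $\psi_{r_j}$ is nonincreasing. By (\ref{eq:range}), there is a $j\leq\Lambda^2C^2/\delta$ with $\psi_{r_j}-\psi_{r_{j+1}}\leq\delta N$. Write $r=r_{j+1}$ and $\mu=\mu_r$. Then (\ref{eq:kkt}) gives
\[
D(\mu\|\mu_{r_j})=\Lambda\,\mE_\mu\log(Z_{r_j}/Z_r)+\psi_{r_j}-\psi_r\leq\delta N .
\]
So (\ref{eq:hyp}) holds with $\Phi=\Phi_{r_j}$, and there is a planted law $\nu$ of order $r$ with $W_2(\mu,\nu)\leq\eps_1\sqrt N$.

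Let $p$ be the density of $P_t\nu$. The function $(1+P_tp)/2$ belongs to $\calZ_r$, and so it competes with $Z_r$. We use in turn (\ref{eq:kkt}), (\ref{eq:harnack}), the entropy inequality, and (\ref{eq:value}) together with (\ref{eq:choice}):
\[
\mE_\mu\log Z_r+\log2\geq\mE_\mu\log P_tp\geq D(P_t\nu)-\frac{\eps_1^2N}{4t}\geq\mE_{P_t\nu}F-\frac{\eps_1^2N}{4t}\geq\mE_\mu F-\frac{\eps N}{4}.
\]
It follows that
\begin{equation}\label{eq:final}
\psi_r=\Lambda\,\mE_\mu(F-\log Z_r)-D(\mu)\leq\Lambda\left(\eps N/4+\log2\right).
\end{equation}
This proves our main result.

\begin{theorem}\label{thm:main}
For all $C,\eps>0$ and $\Lambda\geq1$ there are $r$ and $N_0$ such that the following holds whenever (\ref{eq:norm}) is satisfied with $N\geq N_0$. For every $F$ satisfying (\ref{eq:lip}) there is a planted density $Z$ of order $r$ with
\[
\left(\mE\left(e^F/Z\right)^\Lambda\right)^{1/\Lambda}\leq e^{\eps N}\,\mE e^F .
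\]
\end{theorem}
\begin{proof}
Use (\ref{eq:final}). Undoing the regularization of $F$ costs $\eps N/2$, and $\log2\leq\eps N/4$ for large $N$. The order found above is bounded by a constant, since $j$ is.
\end{proof}

\subsection{An exact union bound}

A \emph{tube of order $r$} is a set $\{x:|\pi_Vx-y|\leq\varrho\}$, where $V$ is an $r$-subspace and $y\in V$. For $A\subset\mR^d$, let $\mathrm{dist}(x,A)$ be the distance in the seminorm, and let $A_\eps=\{x:\mathrm{dist}(x,A)\leq\eps\sqrt N\}$.

\begin{theorem}\label{thm:union}
For all $C>0$ and $\eps\in(0,1]$ there are $r$ and $N_0$ such that the following holds whenever (\ref{eq:norm}) is satisfied with $N\geq N_0$. For every Borel set $A$ there are finitely many tubes $B_i$ of order $r$ with
\[
\gamma\Big(A\setminus\bigcup_iB_i\Big)\leq e^{-CN},\qquad \sum_i\gamma(B_i)\leq e^{\eps N}\gamma(A_\eps).
\]
\end{theorem}
\begin{proof}
If $\gamma(A)\leq e^{-CN}$, no tubes are needed. Otherwise let $F=-(C/\eps)\sqrt N\,\mathrm{dist}(\cdot,A)$, so that $\mE e^F\leq2\gamma(A_\eps)$. Apply Theorem \ref{thm:main} with accuracy $\eps/4$ and $\Lambda=4(C+1)/\eps$, and put $\lambda=e^{\eps N/2}\mE e^F$. By Markov's inequality, $\lambda Z\geq1$ on $A$ outside a set of measure $e^{-(C+1)N}$.

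The functions (\ref{eq:mehler}) are bounded and their superlevel sets are tubes. Hence $Z=\int{\bf 1}_B\,\varpi(dB)$ for a finite measure $\varpi$ on tubes. Let $(B_i)$ be a Poisson sample with intensity $(C+1)N\lambda\varpi$. The mean of $\sum_i\gamma(B_i)$ is $(C+1)N\lambda$. A point at which $\lambda Z\geq1$ is missed with probability at most $e^{-(C+1)N}$.

Some sample therefore has $\sum_i\gamma(B_i)\leq3(C+1)N\lambda$ and misses a part of $A$ of measure at most $4e^{-(C+1)N}$. For large $N$ these bounds imply the claim.
\end{proof}

\subsection{A two-sided comparison}

For a probability measure $\mu$ on $\mR^d$, let $D_r(\mu)$ be the supremum of $\mE_\mu\log Z$ over the planted densities $Z$ of order $r$. Then $0\leq D_r(\mu)\leq D(\mu)$. If the marginal of $\mu$ on every $r$-subspace has density at most $e^{\theta N}$, then $\mE_\mu Z\leq e^{\theta N}$ for all such $Z$, and so $D_r(\mu)\leq\theta N$.

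\begin{theorem}\label{thm:comp}
For all $C,\eps>0$ there are $r$ and $N_0$ such that the following holds whenever (\ref{eq:norm}) is satisfied with $N\geq N_0$. Let $X$ be a random vector with law $\mu$, where $D(\mu)\leq CN$. Then every $F$ satisfying (\ref{eq:lip}) obeys
\begin{equation}\label{eq:comp}
\mE F(X)\leq\log\mE e^{F(G)}+D_r(\mu)+\eps N .
\end{equation}
Moreover, $X$ and $G$ can be coupled so that
\[
\mE\|X-G\|\leq\sqrt{2D_r(\mu)+2\eps N}.
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} with accuracy $\eps/2$, with $\Lambda\geq2C/\eps$, and with $\max(C,\sqrt{2C+2\eps})$ as the constant in (\ref{eq:lip}). The entropy inequality for $\Lambda(F-\log Z)$ gives
\[
\mE_\mu(F-\log Z)\leq CN/\Lambda+\eps N/2+\log\mE e^F,
\]
which implies (\ref{eq:comp}).

Now let $f$ be $1$-Lipschitz for $\|\cdot\|$, and take $F=af$ with $a=\sqrt{2D_r(\mu)+2\eps N}$. Then (\ref{eq:comp}) and (\ref{eq:conc}) give $\mE f(X)-\mE f(G)\leq a$. Kantorovich--Rubinstein duality provides the coupling.
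\end{proof}

Talagrand's transport inequality \cite{Tal96} gives a coupling with $\mE\|X-G\|\leq\sqrt{2D(\mu)}$. Theorem \ref{thm:comp} keeps the constant and discards all the entropy that low dimensional marginals cannot detect.

Two examples in the general setting clarify the statement. First, let $X=\sqrt{1-a}\,G$ with $a=\sqrt{N/d}\to0$. Then $D(\mu)\sim N/4$, while $D_r(\mu)\leq-\frac{rN}{2}\log(1-a)=o(N)$. So the two entropies can be very different.

Second, let $d=N$, $\|\cdot\|=|\cdot|$ and $X=G/2$. Marginals of dimension $\theta N$ have density at most $2^{\theta N}$, yet every coupling has $\mE|X-G|\geq\mE|G|/2$. So marginals of dimension $o(N)$ would not suffice.

\subsection{Conditioning on an arbitrary choice}

After adaptive linear observations, the rest of $G$ is exactly Gaussian. This fails for a choice that depends on all of $G$, such as a ground state. The next theorem shows that Gaussianity can be approximately restored by revealing a little more.

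\begin{theorem}\label{thm:cond}
For all $C,\eps>0$ there are $r$ and $N_0$ such that the following holds whenever (\ref{eq:norm}) is satisfied with $N\geq N_0$. Let $\omega$ be a random variable with at most $e^{CN}$ values, jointly distributed with $G$ in any way. On an extension of the probability space there are a random $r$-subspace $V$ and a standard normal vector $\tilde G$, independent of $(\omega,V,\pi_VG)$, such that
\[
\mE\left\|G-\pi_VG-\pi_V^\perp\tilde G\right\|\leq\eps\sqrt N .
\]
\end{theorem}
\begin{proof}
Set aside the values of $\omega$ with probability below $e^{-(C+1)N}$. Given any other value, $G$ has a density $f\leq e^{(C+1)N}$. We cut $f$ into spread pieces by the usual greedy procedure \cite{GLMWZ,ALWZ}.

Let $\zeta=\eps^2/16$, and let $r_1$ be the order in Theorem \ref{thm:comp} for $C+2$ and $\zeta$. Put $a_i=e^{-N+i\zeta N}$ and $J=\lceil(C+2)/\zeta\rceil$. Starting from $\phi=f$, perform stages $i=J-1,\dots,0$. In stage $i$, run through a countable dense family of $ir_1$-subspaces $V$. For each one, remove from the current $\phi$ the piece $\phi\,{\bf 1}\{\mE[\phi|\pi_VG]>a_i\}$ and label this piece with $V$.

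After stage $i$ we have $\mE[\phi|\pi_VG]\leq a_i$ for every $V$ in the family. By continuity, the same holds for every $ir_1$-subspace. For $i=J$ this bound holds from the start. The final remainder has mass at most $e^{-N}$.

Condition on $\omega$, on a piece removed in stage $i$, and on $\pi_VG$. The law of $\pi_V^\perp G$ then has density at most $e^{(C+1)N}/a_i\leq e^{(C+2)N}$. Its marginals on $r_1$-subspaces of $V^\perp$ have density at most $a_{i+1}/a_i=e^{\zeta N}$. This holds almost surely for a countable dense family of such subspaces, and hence for all of them.

The space $V^\perp$, with the restricted seminorm, is again of the same setting and satisfies (\ref{eq:norm}). By Theorem \ref{thm:comp}, $\pi_V^\perp G$ can be coupled with a standard normal vector in $V^\perp$ at mean distance at most $\sqrt{4\zeta N}=\eps\sqrt N/2$. Optimal couplings can be selected measurably \cite[Corollary 5.22]{Vil}. Complete this vector to $\tilde G$ with an independent standard component in $V$.

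The discarded cases have probability at most $2e^{-N}$. There we take $V=\{0\}$ and an independent $\tilde G$. By Cauchy--Schwarz, their contribution is at most $\eps\sqrt N/2$ for large $N$.
\end{proof}

\subsection{Max and minmax as special cases}

Let $f$ be $1$-Lipschitz for $\|\cdot\|$, let $\eps\in(0,1]$, and let $A=\{|f-\mE f|\geq2\eps\sqrt N\}$. Gaussian concentration gives $\gamma(A_\eps)\leq2e^{-\eps^2N/2}$. Theorem \ref{thm:union} with accuracy $\eps^2/4$ then provides tubes of order $r(C,\eps)$ with
\begin{equation}\label{eq:cover}
\gamma\Big(A\setminus\bigcup_iB_i\Big)\leq e^{-CN},\qquad \sum_i\gamma(B_i)\leq2e^{-\eps^2N/4}.
\end{equation}

\subsubsection{The supremum of a Gaussian process}

Normalize the largest variance to be one, put $N=(\mE\|G\|)^2$, and take $f=\|\cdot\|$. For large $N$, (\ref{eq:cover}) is a form of Talagrand's covering statement with the constant $1+2\eps$ in place of $L$, and it includes the lower tail as well.

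The exceptional set is small even relative to the event being covered. A single variable of variance one shows that $\gamma(A)\geq e^{-(1+2\eps)^2N/2-o(N)}$, whereas $C$ can be taken as large as desired.

\subsubsection{Generic and lifted bilinear functionals}

Let $\calX\subset\mR^n$ and $\calY\subset\mR^m$ be arbitrary nonempty finite sets of unit vectors, and let $N=(\sqrt m+\sqrt n)^2$. For $\beta>0$ and $s\neq0$, consider
\[
f(G)=\frac1{\beta|s|}\log\sum_{x\in\calX}\Big(\sum_{y\in\calY}e^{\beta y^TGx}\Big)^s .
\]
In the notation of \cite{Sto16}, the generic value is $\xi=\mE f/\sqrt n$. The lifted value is given by $\log\xi_*=c^2/2+\log\mE e^{cf}$, where $c=c_3\beta|s|$. As $\beta\to\infty$, $f$ tends to $\max_x\max_yy^TGx$ when $s>0$ and to $-\min_x\max_yy^TGx$ when $s<0$.

\begin{corollary}\label{cor:bil}
For all $C>0$ and $\eps\in(0,1]$ there are $r$ and $N_0$, independent of $\calX,\calY,\beta,s$, such that the following holds for $N\geq N_0$, including at $\beta=\infty$.

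1) For $|c|\leq C\sqrt N$, the quantity $\log\mE e^{cf}$ is within $\eps N$ of $\sup_p\{c\,\mE[pf]-\mE[p\log p]\}$. Here $p$ ranges over the planted densities of order $r$ in the bilinear setting.

2) The event $\{|f-\mE f|\geq2\eps\sqrt N\}$ has a cover satisfying (\ref{eq:cover}) in which each $B_i$ depends only on $r$ products $Gu$ and $r$ products $G^Tu'$, with deterministic vectors $u,u'$.
\end{corollary}
\begin{proof}
The function $f$ is $1$-Lipschitz in the operator norm. Apply Corollary \ref{cor:var} and (\ref{eq:cover}) in the bilinear setting.
\end{proof}

The proof uses only the Lipschitz bound. The same $r$ therefore works for any number of nested sums or alternating extrema, even a number that grows with $n$.

Theorem \ref{thm:cond} gives a matching statement on the existence side. Take for $\omega$ a minimizer of $\max_yy^TGx$, rounded to an $\eps$-net of $\calX$. The matrix $\pi_VG+\pi_V^\perp\tilde G$ is generated by first prescribing $\omega$ and $2r$ matrix-vector products, and then filling in the rest independently. In expectation it is within $\eps\sqrt N$ of $G$ in operator norm, so $\omega$ is optimal for it up to $O(\eps\sqrt N)$. Thus every such problem admits an approximate form of the quiet planting of \cite{ACO,KZ}.

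\section{Conclusion}

We showed that the exponential of a Lipschitz functional of a Gaussian process is dominated, in every fixed moment and up to a factor $e^{\eps N}$, by a mixture of functions of $O(N)$ linear observations with the same mean. An asymptotically exact union bound, a two-sided comparison principle and a conditioning principle follow. For bilinear processes, boundedly many Gaussian vectors play the role of the two vectors in the comparisons of Gordon and Stojnic, with no loss in the leading order.

The results do not give closed formulas. The planted density is defined by a minimization, and the pigeonhole step makes $r$ extremely large as a function of $1/\eps$. Two questions remain open here: how small $r$ can be, and whether the exceptional set in (\ref{eq:cover}) can be removed for the upper tail of a supremum.

\end{document}
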